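# A direct proof of the approximate Hahn-Banach-Lagrange theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the approximate Hahn-Banach-Lagrange theorem of Dinh and Mo. The theorem describes a finite value of $\inf_C(f+S\circ g)$ by nets of continuous linear functionals on locally convex spaces. Here $C$ is closed and convex, $f$ is proper, convex and lower semicontinuous, $S$ is extended sublinear, and $g$ is an $S$-convex mapping for which $(x,y)\mapsto S(g(x)-y)$ is lower semicontinuous. The only result we quote is the strict separation of a compact convex set from a closed convex set, and it is used at a single point of the argument. No Farkas lemma, biconjugation theorem or closure formula for conjugates is needed. The proof also shows that the scalar multipliers in the theorem can all be taken equal to $1$. The approximate sandwich and Hahn-Banach theorems and the sequential Farkas lemma for cone-convex systems follow under their original hypotheses.

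## 1. INTRODUCTION AND PRELIMINARY

The Hahn-Banach-Lagrange theorem of Simons [11, 12] allows a real-valued sublinear function $S$ in a convex problem $\inf_C(f+S\circ g)$ to be replaced by a linear minorant without changing the infimum. When $S$ may take the value $+\infty$, this requires a qualification condition [4]. Dinh and Mo [7, Theorem 3.1] showed that, for closed convex data, the condition can be dropped if a net of functionals is allowed in place of a single one.

Their proof, the only published one we know, is the last of three steps. A sequential Farkas lemma for cone-convex systems is proved in [8]. It is then transferred, also in [8], to sublinear-convex systems with an auxiliary convex function. Finally, this second lemma is specialized in [7]. Related asymptotic results (see [1, 2, 5, 6]) are usually obtained from the formula

$$\operatorname{epi}(h_1+h_2)^*=w^*\text{-}\operatorname{cl}\,(\operatorname{epi}h_1^*+\operatorname{epi}h_2^*), \tag{1.1}$$

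valid for proper lower semicontinuous convex functions whose domains meet, or from its analogue for perturbation functions. The usual proof of such a formula applies the biconjugation theorem twice, first in the given space and then in its weak* dual.

In this paper we construct the nets directly. We separate one epigraph from a horizontal polytope lying below it, and let the polytope grow. A reflection shows that the resulting affine functions converge on the relevant subspace, and their coefficients are the required nets. There is no separation in a dual space, no weak* closure to compute, and no case of a vertical hyperplane to treat.

The ingredients are classical. Separating an epigraph from a point below it is the textbook construction of an affine minorant, and perturbing $g(x)$ by a variable $y$ is standard in convex duality (see [9] for both). Nets indexed by finite sets are familiar from the theorems of Helly and Goldstine. Product spaces are used for results of Hahn-Banach-Lagrange type in [13]. Our Lemma 2.1 is a convex relative of the approximate Hahn-Banach theorem in [3]. For a closed subspace it can also be read off from (1.1), so we do not claim its statement as new. What we contribute is its short direct proof and the reduction of the whole theorem to it.

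We use the setting of [7]. Throughout, $X$ and $Y$ are real locally convex Hausdorff topological vector spaces (lcHtvs). Convergence in their duals $X^*$ and $Y^*$ is weak*, that is, pointwise. We abbreviate "lower semicontinuous" to lsc. For $h:X\to\mathbb R\cup\{+\infty\}$, put

$$\operatorname{dom}h=\{x: h(x)<+\infty\},\qquad \operatorname{epi}h=\{(x,\lambda)\in X\times\mathbb R: h(x)\le\lambda\},$$

$$h^*(x^*)=\sup_{x\in\operatorname{dom}h}\,[\langle x^*,x\rangle-h(x)].$$

The function $h$ is proper if $\operatorname{dom}h\neq\emptyset$. The indicator $i_C$ equals $0$ on $C$ and $+\infty$ elsewhere. As usual in convex analysis, $(+\infty)+(-\infty)=+\infty$ (see Remark 3.1).

An *extended sublinear* function is a subadditive function $S:Y\to\mathbb R\cup\{+\infty\}$ with $S(0)=0$ and $S(ty)=tS(y)$ for $t>0$. Let $Y^\bullet=Y\cup\{\infty\}$, with $\infty+y=\infty$. Both $S$ and every $y^*\in Y^*$ are given the value $+\infty$ at $\infty$. A mapping $g:X\to Y^\bullet$ is *$S$-convex* if $\operatorname{dom}g:=g^{-1}(Y)$ is convex and

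$$S\big(g(\mu_1x_1+\mu_2x_2)-\mu_1g(x_1)-\mu_2g(x_2)\big)\le0 \tag{1.2}$$

whenever $x_1,x_2\in\operatorname{dom}g$, $\mu_1,\mu_2>0$ and $\mu_1+\mu_2=1$. This is the definition of [7] with the order $\le_S$ written out.

Section 2 contains the separation argument. Section 3 proves the theorem and its two corollaries. Section 4 recovers the Farkas lemma from which the original proof starts.

## 2. AFFINE MINORANTS CONVERGING ON A SUBSPACE

We quote one result.

**Strict separation theorem** [10, Theorem 3.4(b)]. *Let $P$ and $E$ be disjoint nonempty convex subsets of an lcHtvs, with $P$ compact and $E$ closed. Then there are a continuous linear functional $\ell$ and a real number $c$ such that $\ell<c$ on $P$ and $\ell>c$ on $E$.*

**Lemma 2.1.** *Let $L$ be a linear subspace of an lcHtvs $Z$, and let $\Phi:Z\to\mathbb R\cup\{+\infty\}$ be convex and lsc, with $\beta:=\inf_L\Phi\in\mathbb R$. Then there is a net $(a_i)_{i\in I}$ of continuous affine functions such that $a_i\le\Phi$ on $Z$ and $a_i(z)\to\beta$ for every $z\in L$.*

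*Proof.* Fix $z_0\in L\cap\operatorname{dom}\Phi$. Let $I$ consist of the pairs $i=(F,r)$, where $F$ is a finite subset of $L$ containing $z_0$ and $r<\beta$ is real. Direct $I$ by letting $F$ and $r$ increase.

For $i=(F,r)$, the compact convex set $(\operatorname{conv}F)\times\{r\}$ misses the closed convex set $\operatorname{epi}\Phi$, because $\Phi>r$ on $L$. Strict separation gives $z^*\in Z^*$ and $t,c\in\mathbb R$ with

$$\langle z^*,z\rangle+tr<c<\langle z^*,z'\rangle+t\,\Phi(z')\qquad\forall z\in F,\ \forall z'\in\operatorname{dom}\Phi .$$

Taking $z=z'=z_0$ shows that $t>0$. Hence $a_i:=(c-z^*)/t$ satisfies $a_i\le\Phi$ on $Z$ and $a_i>r$ on $F$. Each point of $L$ eventually belongs to $F$, and $r\to\beta$, so

$$\liminf_i a_i(z)\ge\beta\qquad\forall z\in L. \tag{2.1}$$

Now reflect $z\in L$ in a point $p\in L\cap\operatorname{dom}\Phi$. Since $a_i$ is affine,

$$a_i(z)=2a_i(p)-a_i(2p-z)\le2\Phi(p)-a_i(2p-z).$$

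Applying (2.1) at $2p-z\in L$ gives $\limsup_i a_i(z)\le2\Phi(p)-\beta$. The infimum of the right side over $p$ is $\beta$, so $a_i(z)\to\beta$. ∎

## 3. APPROXIMATE HAHN-BANACH-LAGRANGE THEOREM

The following is [7, Theorem 3.1], with a small addition in the last sentence.

**Theorem 3.1 [Approximate Hahn-Banach-Lagrange theorem].** *Suppose that $C\subset X$ is nonempty, closed and convex, $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lsc, $S:Y\to\mathbb R\cup\{+\infty\}$ is extended sublinear and lsc, and $g:X\to Y^\bullet$ is $S$-convex. Suppose also that*

$$\{(x,y,\lambda)\in X\times Y\times\mathbb R: S(g(x)-y)\le\lambda\}\ \text{ is closed}, \tag{3.1}$$

$$C\cap\operatorname{dom}f\cap\operatorname{dom}(S\circ g)\neq\emptyset. \tag{3.2}$$

*Put $\beta:=\inf_{x\in C}[f(x)+(S\circ g)(x)]$. Then (i) and (ii) below are equivalent.*

*(i) $\beta\in\mathbb R$.*

*(ii) There is a net $(y_i^*,\gamma_i,x_{1i}^*,x_{2i}^*,x_{3i}^*)_{i\in I}$ in $Y^*\times\mathbb R_+\times(X^*)^3$ such that $y_i^*\le\gamma_iS$ on $Y$ for all $i$, $\gamma_i\to1$, $x_{1i}^*+x_{2i}^*+x_{3i}^*\to0$, and the values*

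$$d_i:=-f^*(x_{1i}^*)-(y_i^*\circ g)^*(x_{2i}^*)-i_C^*(x_{3i}^*)$$

*satisfy*

$$\liminf_i d_i=\inf_{x\in C}\Big[f(x)+\liminf_i\,(y_i^*\circ g)(x)\Big]=\beta\in\mathbb R. \tag{3.3}$$

*Moreover, when (i) holds, the net can be chosen so that $\gamma_i=1$ and $d_i\in\mathbb R$ for all $i$, and $d_i\to\beta$.*

*Proof.* [(ii) ⇒ (i)] This is contained in (3.3).

[(i) ⇒ (ii)] The function $H(x,y):=S(g(x)-y)$ is lsc, since the set in (3.1) is its epigraph. It is also convex. Indeed, for a convex combination $(x,y)=\mu_1(x_1,y_1)+\mu_2(x_2,y_2)$ with $x_1,x_2\in\operatorname{dom}g$ and $\mu_1,\mu_2>0$, sublinearity gives

$$H(x,y)\le S\big(g(x)-\mu_1g(x_1)-\mu_2g(x_2)\big)+\mu_1H(x_1,y_1)+\mu_2H(x_2,y_2),$$

and the first term on the right is nonpositive by (1.2). So Lemma 2.1 applies in $Z=X^3\times Y$ to

$$\Phi(u,v,w,y):=f(u)+S(g(v)-y)+i_C(w),\qquad L:=\{(x,x,x,0):x\in X\},$$

for which $\inf_L\Phi=\beta$. Write the affine functions it provides as

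$$a_i(u,v,w,y)=c_i+\langle x_{1i}^*,u\rangle+\langle x_{2i}^*,v\rangle+\langle x_{3i}^*,w\rangle-\langle y_i^*,y\rangle .$$

Their convergence to $\beta$ on $L$ means that

$$c_i\to\beta\qquad\text{and}\qquad s_i^*:=x_{1i}^*+x_{2i}^*+x_{3i}^*\to0 .$$

Let $u\in\operatorname{dom}f$, $v\in\operatorname{dom}g$ and $w\in C$. These three sets are nonempty by (3.2). For $e\in Y$, the inequality $a_i\le\Phi$ at $(u,v,w,g(v)-e)$ reads

$$c_i+\big[\langle x_{1i}^*,u\rangle-f(u)\big]+\big[\langle x_{2i}^*,v\rangle-\langle y_i^*,g(v)\rangle\big]+\langle x_{3i}^*,w\rangle\ \le\ S(e)-\langle y_i^*,e\rangle .$$

As a function of $e$, the right side is positively homogeneous and bounded below, hence nonnegative. Thus $y_i^*\le S$, and we take $\gamma_i=1$. Putting $e=0$ and taking suprema over $u,v,w$ shows that the three conjugates in $d_i$ are finite and that $c_i\le d_i$.

For $x\in C$, the definition of the conjugates and the inequality $y_i^*\le S$ give

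$$d_i+\langle s_i^*,x\rangle\le f(x)+(y_i^*\circ g)(x)\le f(x)+(S\circ g)(x). \tag{3.4}$$

Since $d_i\ge c_i\to\beta$ and $s_i^*\to0$, it follows that

$$\beta\le\liminf_i d_i\le f(x)+\liminf_i\,(y_i^*\circ g)(x)\le f(x)+(S\circ g)(x).$$

Taking the infimum over $x\in C$ proves (3.3). Using upper limits in (3.4) gives $\limsup_i d_i\le\beta$ in the same way, so $d_i\to\beta$. ∎

**Remark 3.1.** The convention $(+\infty)+(-\infty)=+\infty$, left implicit in [7], is required by the statement itself. Take $X=Y=C=\mathbb R$, $g(x)=x$ and $S=i_{\{0\}}$. Let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ for $x<0$. Then $\beta=0$, and (3.3) forces $\liminf_i y_i^*\ge1/\sqrt x$ for every $x>0$. Hence $y_i^*\to+\infty$, and the sum $(+\infty)+(-\infty)$ occurs in (3.3) at every $x<0$.

The next two results are [7, Corollaries 3.2 and 3.1]. We obtain them from the same choices of data as in [7]. Since $\gamma_i=1$, no rescaling is needed.

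**Corollary 3.1 [Approximate sandwich theorem].** *Let $S$ be an lsc extended sublinear function on $X$, and let $f$ be a proper lsc convex function on $X$. If $-f\le S$ and $\operatorname{dom}f\cap\operatorname{dom}S\ne\emptyset$, then there is a net $(y_i^*)$ in $X^*$ with $y_i^*\le S$ for all $i$ and $\liminf_i\langle y_i^*,x\rangle\ge-f(x)$ for all $x\in X$.*

*Proof.* Apply Theorem 3.1 with $Y=C=X$ and $g(x)=x$. Condition (3.1) holds because $S$ is lsc, and $0\le\beta<+\infty$. For $x\in\operatorname{dom}f$ the required inequality follows from (3.3), and for other $x$ it is trivial. ∎

**Corollary 3.2 [Approximate Hahn-Banach theorem].** *Let $S$ be an lsc extended sublinear function on $X$, and let $\phi$ be a continuous linear functional on a closed subspace $M$, with $\phi\le S$ on $M$. Then there is a net $(y_i^*)$ in $X^*$ with $y_i^*\le S$ on $X$ for all $i$ and $y_i^*\to\phi$ pointwise on $M$.*

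*Proof.* Let $f=-\phi$ on $M$ and $f=+\infty$ elsewhere, so that $0\in\operatorname{dom}f\cap\operatorname{dom}S$. For $x\in M$, use the conclusion of Corollary 3.1 at both $x$ and $-x$. ∎

## 4. THE SEQUENTIAL FARKAS LEMMA AS A CONSEQUENCE

Dinh and Mo observed in [7, Section 4] that the choice $S=i_{-K}$ leads from their theorem back to the sequential Farkas lemma for cone-convex systems [8] (restated as [7, Theorem 2.1]). Our proof of Theorem 3.1 does not use that lemma, so their observation now gives an independent proof of it.

Let $K\subset Y$ be a nonempty closed convex cone, and put $K^+=\{y^*\in Y^*: y^*\ge0\text{ on }K\}$.

**Corollary 4.1 [Sequential Farkas lemma].** *Let $C$ and $f$ be as in Theorem 3.1. Let $g:X\to Y^\bullet$ be such that*

$$\operatorname{epi}_Kg:=\{(x,y)\in\operatorname{dom}g\times Y: y-g(x)\in K\}$$

*is closed and convex, and suppose that $C\cap\operatorname{dom}f\cap g^{-1}(-K)\ne\emptyset$. Then the four conditions below are equivalent.*

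*(a) $f\ge0$ on $C\cap g^{-1}(-K)$.*

*(b) Some net $(y_i^*,x_{1i}^*,x_{2i}^*,x_{3i}^*,\varepsilon_i)$ in $K^+\times(X^*)^3\times\mathbb R$ satisfies $x_{1i}^*+x_{2i}^*+x_{3i}^*\to0$, $\varepsilon_i\to0$ and*

$$f^*(x_{1i}^*)+(y_i^*\circ g)^*(x_{2i}^*)+i_C^*(x_{3i}^*)\le\varepsilon_i\qquad\forall i.$$

*(c) Some net $(y_i^*,x_i^*,\varepsilon_i)$ in $K^+\times X^*\times\mathbb R$ satisfies $x_i^*\to0$, $\varepsilon_i\to0$ and $(f+y_i^*\circ g+i_C)^*(x_i^*)\le\varepsilon_i$ for all $i$.*

*(d) Some net $(y_i^*)$ in $K^+$ satisfies $f(x)+\liminf_i(y_i^*\circ g)(x)\ge0$ for all $x\in C$.*

*Proof.* [(a) ⇒ (b)] Take $S=i_{-K}$. Then $g$ is $S$-convex, the set in (3.1) is $\operatorname{epi}_Kg\times\mathbb R_+$, and $0\le\beta<+\infty$. Theorem 3.1 gives a net with $d_i\to\beta$ and $y_i^*\le i_{-K}$, that is, $y_i^*\in K^+$. Put $\varepsilon_i=\beta-d_i$.

[(b) ⇒ (c)] Put $x_i^*=x_{1i}^*+x_{2i}^*+x_{3i}^*$, and bound the supremum of a sum by the sum of the suprema.

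[(c) ⇒ (d)] For $x\in C$, take lower limits in $f(x)+(y_i^*\circ g)(x)\ge\langle x_i^*,x\rangle-\varepsilon_i$.

[(d) ⇒ (a)] If $x\in C$ and $g(x)\in-K$, then $(y_i^*\circ g)(x)\le0$ for all $i$, so $f(x)\ge0$. ∎

## REFERENCES

[1] R.I. Boţ, E.R. Csetnek, G. Wanka, Sequential optimality conditions in convex programming via perturbation approach, *J. Convex Anal.*, 15, 149–164 (2008).

[2] R.I. Boţ, S.-M. Grad, G. Wanka, Generalized Moreau-Rockafellar results for composed convex functions, *Optimization*, 58, 917–933 (2009).

[3] N. Dinh, E. Ernst, M.A. López, M. Volle, An approximate Hahn-Banach theorem for positively homogeneous functions, *Optimization*, doi:10.1080/02331934.2013.864290.

[4] N. Dinh, M.A. Goberna, M.A. López, T.H. Mo, From the Farkas lemma to the Hahn-Banach theorem, *SIAM J. Optim.*, 24, 678–701 (2014).

[5] N. Dinh, M.A. Goberna, M.A. López, M. Volle, Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization, *Set-Valued Var. Anal.*, 18, 423–445 (2010).

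[6] N. Dinh, M.A. Goberna, M. Volle, Around a Farkas type lemma, arXiv:2305.18749 (2023).

[7] N. Dinh, T.H. Mo, An approximate Hahn-Banach-Lagrange theorem, *Science and Technology Development*, VNU-HCM (accepted November 2016).

[8] N. Dinh, T.H. Mo, Asymptotic Farkas lemma for convex systems, *Science and Technology Development*, VNU-HCM (cited here as reported in [7]).

[9] I. Ekeland, R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam (1976).

[10] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York (1991).

[11] S. Simons, A new version of the Hahn-Banach theorem, *Arch. Math.*, 80, 630–646 (2003).

[12] S. Simons, The Hahn-Banach-Lagrange theorem, *Optimization*, 56, 149–169 (2007).

[13] S. Simons, Bootstrapping the Mazur-Orlicz-König theorem, arXiv:1512.08020 (2015).
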